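# Model selection and estimation for tensor data with a nonseparable log-linear covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a separable covariance, a single $K$-way array with $m$ entries supplies many effective observations for each of its ways. We show that this gain extends to nonseparable models, obtained by expanding the logarithm of the precision matrix into main effects and interactions of the ways. Suppose that $N\ge1$ centered Gaussian arrays are observed. Suppose also that the log-precision has $s$ terms from a known dictionary of polynomial size, and spectral norm at most a known $R$. A closed-form correction of the $\ell_0$ penalized likelihood estimate then recovers each bounded contrast with error $O_p\{(Nm)^{-1/2}+s(R+\log Nm)/(Nm)\}$. The leading term has variance at most $2/(Nm)$, whatever the condition number. For a class of entrywise sparse interactions with $R$ above a multiple of $\log Nm$, we prove that this rate is minimax. We also obtain the leading term in polynomial time when the interactions have bounded order and any fixed strength per way. This holds if all ways are short relative to $m$, or if the number of ways is bounded and a mild size condition is met.

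*Keywords:* Effective sample size; Matrix logarithm; Oracle property; Penalized likelihood; Tensor normal distribution

## 1. Introduction

Arrays indexed by genes, times and conditions, or by the factors of a large experiment, are rarely replicated more than a few times. Their covariance is usually modeled as a Kronecker product with one factor for each way [13]. He, Yin, Li and Wang [12] studied penalized likelihood in this model and explained why so few replicates suffice. With $N$ arrays of size $m=m_1\cdots m_K$, the $k$-th factor is estimated as if from $Nm/m_k$ observations.

Later work strengthened this principle. Lyu et al. [17] obtained guarantees for a computable sparse estimate under bounded eigenvalues. Franks et al. [8] removed the eigenvalue conditions for the unpenalized estimate, and He and Cheng [11] reached the optimal sample threshold for it. These results assume exact separability, which forbids, for example, any change in gene correlations between conditions. Eigenvalue conditions are avoided in [8,11] through a transitive group action and geodesic convexity, and neither is generally available once ways interact. The Kronecker sum model [9] is nonseparable, but it too has only one matrix for each way.

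We ask whether the large effective sample size survives when the ways interact strongly and in an unknown pattern. A covariance is separable exactly when its logarithm is a sum of terms that each act on one way. We therefore add terms that act on several ways, as log-linear models do for contingency tables. This gives a matrix-logarithmic covariance model in the sense of Chiu, Leonard and Tsui [7]. Sparsity on this scale was studied by Battey [5].

We prove three results for centered Gaussian data, all valid for $N=1$. Below, $s$ is the number of terms and $R$ bounds the norm of the log-precision, so the condition number may be as large as $e^{2R}$.

1. Apart from an explicit remainder, the interaction of a set $A$ of ways is estimated as if from $Nm/\prod_{k\in A}m_k$ observations. For a bounded contrast and a dictionary of polynomial size, the remainder is negligible when $s(R+\log Nm)=o(\sqrt{Nm})$. The condition number may thus be exponential in a power of $m$.
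2. The remainder cannot be improved in general. For the sparse interactions of Theorem 4, with $R\ge C\log Nm$, the minimax rate for a main-effect contrast is $(Nm)^{-1/2}+sR/(Nm)$.
3. For interactions of bounded order and any fixed strength per way, convex programming attains the same leading term in the two regimes of Theorem 5. One regime lets $K$ diverge, with a condition number that is an arbitrary fixed power of $m$.

Our correction is a one-step estimate, like the one in [14], and the two-term rate resembles the rate of Ren et al. [19] for a precision entry. Those works use bounded spectra and many independent observations. We control the remainder differently. A determinant inequality splits the Gaussian likelihood into two parts, each obeying the exponential bound of a likelihood ratio. The union bound of Barron and Cover [4] then applies to each part. To our knowledge, this argument and the three results are new.

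Our observation is a real version of a thermal pure quantum state [20]. Hamiltonians have been learned from measurements on many copies of a thermal state [1,3] and from an eigenvector [18], which are different experiments. Our first convex program and the averaging over local rotations in Lemma 2 are adapted from Anshu et al. [1].

Section 2 gives notation, Section 3 the model and estimate, and Section 4 the algorithm. The theorems are in Section 5 and their proofs in the Appendix.

## 2. Multi-way interactions and matrix operations

All ways have size $m_k\ge2$. For $A\subseteq\{1,\dots,K\}$, put $m_A=\prod_{k\in A}m_k$ and $n_A=Nm/m_A$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a symmetric $m\times m$ matrix $X$, write $\tau(X)=\operatorname{tr}(X)/m$ and $|X|^2=\tau(X^2)$. Constants $c,C>0$ may change from line to line.

A matrix *acts on $A$* if it is the Kronecker product of an $m_A\times m_A$ matrix with the identity on the other ways. Let $\mathcal E_A(X)$ be the Haar average of $U^TXU$ over orthogonal $U$ acting on $A$. This is the normalized partial trace over $A$, tensored with the identity on $A$. Define
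$$X_A=\prod_{k\in A}(\mathrm{id}-\mathcal E_{\{k\}})\prod_{k\notin A}\mathcal E_{\{k\}}\,(X).$$
Then $X=\sum_AX_A$ is an orthogonal decomposition, $X_A$ acts on $A$, and $\|X_A\|\le2^{|A|}\|X\|$. We call $X_A$ the *pure interaction* of $A$, or a *main effect* when $|A|=1$.

For symmetric $H$, the derivative of the matrix logarithm at $e^{-H}$ is
$$D_H(X)=\int_0^\infty(e^{-H}+uI)^{-1}X(e^{-H}+uI)^{-1}\,du .\tag{1}$$
This map is self-adjoint for the trace inner product and preserves positive definiteness. It satisfies $D_H(I)=e^H$, $D_H(e^{-H})=I$ and $D_{H-uI}=e^{-u}D_H$. The logarithm is operator concave [6], so it lies below its tangents:
$$\log X\preceq-H+D_H(X)-I\qquad\text{for all }X\succ0.\tag{2}$$

## 3. Log-linear tensor normal distribution and penalized likelihood estimation

We observe independent arrays $Y_1,\dots,Y_N$ with
$$\operatorname{vec}(Y_i)\sim \mathrm N(0,\Sigma),\qquad\Sigma=e^{-H^0},\qquad H^0=\sum_AH^0_A .$$
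The tensor normal model is the case $H^0_A=0$ for all $|A|\ge2$. In general, join two ways when they share a nonzero interaction. The connected components of this graph give the finest Kronecker factorization of $\Sigma$ over groups of ways.

Let $S=N^{-1}\sum_i\operatorname{vec}(Y_i)\operatorname{vec}(Y_i)^T$. Up to a constant, the negative log-likelihood is $N/2$ times
$$\ell(H)=\operatorname{tr}(Se^H)-\operatorname{tr}H-m .$$

Fix $R\ge1$ and a dictionary of symmetric matrices $E_1,\dots,E_p$, such as the symmetric matrix units acting on one or two ways. Let $\|H\|_0$ be the least number of dictionary elements whose span contains $H$. Put
$$\mathcal C_s=\{H:\|H\|_0\le s,\ \|H\|\le R\},\qquad w=8R+\log(pNm).$$
The pilot estimate is
$$\widehat H\in\operatorname*{argmin}_{H\in\mathcal C_p}\Big\{\ell(H)+\frac{4w}{N}\|H\|_0\Big\},\tag{3}$$
which does not require knowledge of $s$. The final estimate uses the same data again:
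$$\widetilde H=\Psi(\widehat H),\qquad\Psi(H)=H+I-D_H(S).\tag{4}$$
The map $\Psi$ linearizes $-\log S$ at the fitted covariance. It is well defined even when $S$ has rank one.

For a symmetric weight matrix $E$, define
$$\ell_E(H)=-\operatorname{tr}\{E\Psi(H)\}=\operatorname{tr}\{SD_H(E)\}-\operatorname{tr}(EH)-\operatorname{tr}E .$$
Then $\ell_E+\ell_{I-E}=\ell$. The next lemma shows that each part behaves like a likelihood, although $E$, $H$ and $H^0$ need not commute.

**Lemma 1.** *For $0\prec E\prec I$ and every fixed symmetric $H$,*
$$\log\det\{D_H(E)+D_{H^0}(I-E)\}\ge\operatorname{tr}(EH)+\operatorname{tr}\{(I-E)H^0\},\tag{5}$$
$$\mathbb E\exp\Big[-\frac N2\{\ell_E(H)-\ell_E(H^0)\}\Big]\le1.\tag{6}$$

**Proof.** Let $M\succ0$ be the matrix in (5), and let $b$ be the right side of (5). By self-adjointness and (2),
$$m=\operatorname{tr}(MM^{-1})=\operatorname{tr}\{ED_H(M^{-1})\}+\operatorname{tr}\{(I-E)D_{H^0}(M^{-1})\}\ge-\log\det M+b+m .$$
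This proves (5). Since $M=e^{H^0}+D_H(E)-D_{H^0}(E)$, Gaussian integration shows that the left side of (6) equals $\exp\{N(b-\log\det M)/2\}$. □

## 4. Optimization

Problem (3) is combinatorial, and $\ell$ need not be convex. However, the correction (4) works for any pilot that lies in a small class and fits nearly as well as $H^0$. We construct such a pilot by convex programming.

Fix an order $q\ge1$ and a strength $\beta\ge1$. Let $\mathcal V_q$ be the space of symmetric $H$ with $H_A=0$ for $|A|>q$, and put
$$\mathcal W=\Big\{H\in\mathcal V_q:\ \max_k\sum_{A\ni k}\|H_A\|\le\beta,\ \ \|H_\emptyset\|\le\beta K\Big\}.$$
For $q=1$, this corresponds to the eigenvalue condition in [12]. For $q\ge2$, the interaction graph is unknown and may be complete. Every $H\in\mathcal W$ has norm at most $R=2\beta K$.

In this section, the dictionary is a basis of $\mathcal V_q$ that consists of pure interactions and is orthonormal for $\tau(XY)$. Write $H(\theta)=\sum_a\theta_aE_a$. The function
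$$g(H)=\tau(e^{-H})+\tau(SH)$$
is convex, and its expectation is minimized at $H^0$.

**Algorithm 1.** The inputs are a penalty $\lambda$, a mesh $h$ and, for version (b), a degree $d$.

1. Minimize $g(H(\theta))+\lambda\|\theta\|_1$ over $H(\theta)\in\mathcal W$. Call the solution $H^{(1)}$.
2. Round each coefficient toward zero to a multiple of $h$. Call the result $H^{(2)}$.
3. *Version (a).* Obtain $\widehat H$ by clipping the eigenvalues of $H^{(2)}$ to $[-R,R]$.

   *Version (b).* Let $\mathcal L$ be the linear span of all partial derivatives of $\theta\mapsto\exp\{H^{(2)}+H(\theta)\}$ at zero, of orders $0,\dots,d$. Minimize $\operatorname{tr}(S\Omega)-\log\det\Omega$ over $\Omega\in\mathcal L$ with $e^{-R-1}I\preceq\Omega\preceq e^{R+1}I$. Let $\widehat H$ be the logarithm of the solution, or zero if the problem is infeasible.
4. Return $\widetilde H=\Psi(\widehat H)$.

Step 1 uses only Gram matrices of unfoldings, and these are noisy when $K$ is large. For example, let all $m_k=2$, let every main effect be $\beta\operatorname{diag}(1,-1)$, and let there be no interactions. If $F$ is $\operatorname{diag}(1,-1)$ acting on one way, then
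$$\operatorname{Var}\{\tau(SF)/\tau(\Sigma)\}=\frac2N\Big(\frac{1+\tanh^2\beta}{2}\Big)^K .$$
For large $\beta$, this decays as an arbitrarily small power of $m$. Any positive power is enough for Step 3(b). A Taylor polynomial of fixed degree then approximates $e^{H^0}$ closely, and freeing its coefficients makes the likelihood convex.

The next lemma provides that power. Let $J$ be the number of sets of at most $q$ ways, let $m_*=\max_{|A|\le q}m_A$, and put $\Lambda=2J\sqrt{m_*}$ and $\gamma=e^{-2\beta}/2$.

**Lemma 2.** *Let $H\in\mathcal W$ and $\rho=e^{-H}/\operatorname{tr}e^{-H}$. Then*

(i) $\operatorname{tr}(\rho G^2)\ge(2\Lambda^{q+1})^{-4\beta q}\|G\|^2$ *for every* $G\in\mathcal V_q$;

(ii) $\|\rho\|\le m^{-\gamma}$.

## 5. Finite sample and asymptotic results

The first result does not use the tensor structure. Let $\mathcal C$ be a nonrandom set of symmetric matrices of norm at most $R$. Let $\mathcal H(\mathcal C)$ be the logarithm of the size of a smallest $\eta$-net of $\mathcal C$ in spectral norm. Here $\eta=e^{-4R}/(4Nm)$, and the net points belong to $\mathcal C$.

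**Theorem 1** (*Uniform expansion*)**.** *Let $H^0$ be arbitrary. Fix $t>0$ and a symmetric $F$ with $\|F\|\le1$. With probability at least $1-2e^{-t}$, every $H\in\mathcal C$ satisfies*
$$\big|\operatorname{tr}[F\{\Psi(H)-\Psi(H^0)\}]\big|\le2\{\ell(H)-\ell(H^0)\}+\frac{8\mathcal H(\mathcal C)+8t+4}{N}.$$

The theorem does not require $H$ to be close to $H^0$ in any norm. To apply it, let $z_i=\Sigma^{-1/2}\operatorname{vec}(Y_i)$ and $F^\circ=\Sigma^{1/2}D_{H^0}(F)\Sigma^{1/2}$.

**Theorem 2** (*Oracle property*)**.** *Let $H^0\in\mathcal C_s$ with $s\ge1$, and define $\widetilde H$ by (3) and (4). For every fixed symmetric $F$ and $t>0$, with probability at least $1-4e^{-t}$,*
$$\tau\{F(\widetilde H-H^0)\}=-\frac1{Nm}\sum_{i=1}^N(z_i^TF^\circ z_i-\operatorname{tr}F^\circ)+r,\qquad|r|\le\|F\|\frac{8sw+8t+4}{Nm}.\tag{7}$$
*Moreover, $|F^\circ|\le|F|$ and $\|F^\circ\|\le\|F\|$. Hence, with probability at least $1-6e^{-t}$,*
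$$\big|\tau\{F(\widetilde H-H^0)\}\big|\le2|F|\sqrt{\frac t{Nm}}+\|F\|\frac{8sw+10t+4}{Nm}.\tag{8}$$
*Along any sequence with $|F|=1$, $\|F\|sw=o(\sqrt{Nm})$ and $|F^\circ|^2\to v$,*
$$\sqrt{Nm}\,\tau\{F(\widetilde H-H^0)\}\to_d\mathrm N(0,2v),\qquad v\le1 .$$

For $|F|=1$, the value $2/(Nm)$ is the inverse Fisher information in the one-parameter model $H=\theta F$. The asymptotic variance is therefore never larger than the information bound of a model with no nuisance parameters.

To display the effective sample size, let $L_A$ and $\widetilde L_A$ be the $m_A\times m_A$ matrices that represent $H^0_A$ and $\widetilde H_A$. Let $Q$ be symmetric of order $m_A$, and take $F=m_A(Q\otimes I)_A$ in (8). With probability at least $1-6e^{-t}$,
$$\big|\operatorname{tr}\{Q(\widetilde L_A-L_A)\}\big|\le2\|Q\|_F\sqrt{\frac t{n_A}}+2^{|A|}\|Q\|\frac{8sw+10t+4}{n_A}.\tag{9}$$
For $A=\{k\}$, the quantity $n_A$ is the effective sample size of [12]. Define $\Omega_k=\exp(L_{\{k\}})$ and $\widetilde\Omega_k=\exp(\widetilde L_{\{k\}})$. In the separable case, $\Omega_k$ is the usual precision matrix of way $k$, scaled to determinant one.

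**Theorem 3** (*Sparsistency*)**.** *Assume the setting of Theorem 2.*

(i) *Let the dictionary be orthonormal for $\tau(XY)$, and put $\mu=\max_a\|E_a\|$. Suppose that $\mu sw\le\sqrt{Nm\log p}/200$ and that every nonzero coefficient of $H^0$ has absolute value at least $6\sqrt{\log p/(Nm)}$. With probability at least $1-6/p$, the support of $H^0$ equals*
$$\big\{a:|\tau(E_a\widetilde H)|>3\sqrt{\log p/(Nm)}\big\}.$$

(ii) *Suppose that $\|L_{\{k\}}\|\le b$ and $sw+m_k\le n_{\{k\}}$. With probability at least $1-C/m_k$,*
$$\max_{i,j}|\widetilde\Omega_k(i,j)-\Omega_k(i,j)|\le C_b\Big(\sqrt{\frac{\log m_k}{n_{\{k\}}}}+\frac{sw+m_k}{n_{\{k\}}}\Big),$$
*where $C_b$ depends only on $b$. Thresholding at this level recovers the graph of $\Omega_k$ if its nonzero entries exceed twice the level in absolute value.*

The next theorem shows that the product $sR$ in the remainder is unavoidable.

**Theorem 4** (*Minimax rate of convergence*)**.** *Let $m_1$ be even, and let $F$ be $\operatorname{diag}(I_{m_1/2},-I_{m_1/2})$ acting on way 1. Let $A\ni1$ satisfy $n_A\le m_A/2$. Take as dictionary $F$ and the symmetric matrix units acting on $A$. There are absolute constants $c,C$ such that, if $R\ge C\log(Nm)$ and $3n_A\le s\le Nm$, every estimate $T$ satisfies*
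$$\sup_{H^0\in\mathcal C_s}P\Big\{|T-\tau(FH^0)|\ge c\Big(\frac1{\sqrt{Nm}}+\frac{sR}{Nm}\Big)\Big\}\ge\frac14 .$$

Here $w=O(R)$, so (8) matches this bound up to a constant. For example, consider one $n\times n\times n$ array with a sparse interaction between two ways. For $3n\le s\le n^3$ and $R\ge C\log(n^3)$, the rate $n^{-3/2}$ is attainable if and only if $sR=O(n^{3/2})$.

**Theorem 5** (*Oracle property in polynomial time*)**.** *Let $H^0\in\mathcal W$, use the dictionary of Section 4, and put $\mu=\max_a\|E_a\|$.*

(a) *Suppose that $K\le K_0$, that $\mu^2\log(Nm)\le Nm$, and that $\|H^0\|_0\le s$ with $s\ge1$. Run version (a) with $\lambda=h=10e^R\sqrt{\log(Nm)/(Nm)}$. Then (7) holds with $sw$ replaced by $Cs\log(Nm)$, with probability at least $1-2e^{-t}-C/(Nm)$. Here $C$ depends only on $\beta$ and $K_0$.*

(b) *There are $c,C,m_0$, depending only on $\beta$ and $q$, with the following property. Suppose that $m\ge m_0$ and $\max_km_k\le m^c$. Run version (b) with $\lambda=0$, $h=1/(Nm)$ and $d=\lceil4(6\beta+2)/\gamma\rceil$. Then $(p+1)^d\le m^{1/4}$, and (7) holds with $sw$ replaced by $C(p+1)^d\log(Nm)$, with probability at least $1-2e^{-t}-2m^{-\gamma/4}$.*

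*On these events, both versions can be run to the required accuracy in a number of real arithmetic operations and spectral decompositions that is polynomial in $Nm$. The exponent does not depend on $\beta$ or $q$.*

For ways of equal size and large $m$, the two parts together cover every $K>q$. Part (b) needs no sparsity. In particular, take one $2\times\cdots\times2$ array with interactions of fixed order and any fixed strength. Every coefficient is then estimated with asymptotic variance at most $2/m$.

## 6. Conclusions and discussion

The large effective sample size of tensor data persists under unknown interactions on the logarithmic scale. The condition number affects our error bound only through its logarithm, and only in the remainder. Theorem 4 shows that this dependence is of the right order. In contrast, exactly separable models need no bound on the condition number above the sample threshold of [11].

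Our results are theoretical and have three limitations. We do not have a polynomial time algorithm for interactions of unbounded strength. The degree $d$ in Theorem 5(b) is exponential in $\beta$, so $m_0$ can be very large. Finally, Lemma 1 uses Gaussian integration, and other distributions would need a different argument.

## Appendix

We use the following bound throughout. If $z$ is standard normal and $M$ is symmetric, then
$$P\{|z^TMz-\operatorname{tr}M|>2\|M\|_F\sqrt t+2\|M\|t\}\le2e^{-t}.\tag{A.1}$$
As in [16], it follows from $\log\mathbb Ee^{u(z_1^2-1)}\le u^2/(1-2|u|)$ for $|u|<1/2$. Also, any subset of a ball of radius $r$ in a $j$-dimensional normed space has an $\eta$-net with at most $(1+2r/\eta)^j$ points.

### Proof of Theorem 1

Put $E_\pm=I/2\pm F/4$, so that $I/4\preceq E_\pm\preceq3I/4$. Let $E$ be either matrix, and let $u=1/(Nm)$. Given $H\in\mathcal C$, choose a net point $H'$ with $\|H-H'\|\le\eta$. Then $\|e^{-H}-e^{-H'}\|\le e^R\eta$. The resolvent identity in (1) gives
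$$\|D_H(E)-D_{H'}(E)\|\le e^R\eta\int_0^\infty2(e^{-R}+x)^{-3}\,dx=e^{3R}\eta .$$
Since $D_H(E)\succeq e^H/4\succeq e^{-R}I/4$, we obtain $D_{H'}(E)\preceq(1+u)D_H(E)$. Thus $D_{H'-uI}(E)\preceq D_H(E)$. For every value of $S$, it follows that
$$\ell_E(H'-uI)\le\ell_E(H)+(\eta+u)\operatorname{tr}E\le\ell_E(H)+1/N .$$

Apply (6) and Markov's inequality to each shifted net point and both signs. With probability at least $1-2e^{-t}$, all $H\in\mathcal C$ satisfy
$$x_\pm:=\ell_{E_\pm}(H)-\ell_{E_\pm}(H^0)\ge-a,\qquad a=\{2\mathcal H(\mathcal C)+2t+1\}/N .$$
Hence $|x_+-x_-|\le x_++x_-+2a$. The theorem follows from the identities
$$x_++x_-=\ell(H)-\ell(H^0),\qquad x_+-x_-=-\tfrac12\operatorname{tr}[F\{\Psi(H)-\Psi(H^0)\}].\qquad\square$$

### Proof of Theorem 2

By homogeneity, assume $\|F\|=1$. The set $\mathcal C_j$ is a union of at most $p^j$ balls of dimension at most $j$. Since $R\ge1$,
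$$\mathcal H(\mathcal C_j)+j\le j\{\log p+\log(1+8RNme^{4R})+1\}\le jw .$$
Apply Theorem 1 to each $\mathcal C_j$, $j\ge0$, with $t+j$ in place of $t$. The total failure probability is at most $4e^{-t}$.

For $j=\|\widehat H\|_0$, definition (3) gives $\ell(\widehat H)-\ell(H^0)\le4w(s-j)/N$. Therefore
$$\big|\operatorname{tr}[F\{\widetilde H-\Psi(H^0)\}]\big|\le\frac{8w(s-j)+8jw+8t+4}{N}=\frac{8sw+8t+4}{N}.$$
By self-adjointness,
$$\operatorname{tr}[F\{\Psi(H^0)-H^0\}]=\operatorname{tr}F-N^{-1}\sum_iz_i^TF^\circ z_i .$$

In an eigenbasis of $H^0$, the map $F\mapsto F^\circ$ multiplies entry $(i,j)$ by $(\omega/2)/\sinh(\omega/2)$, where $\omega$ is the difference of the two eigenvalues. The multiplier is one at $\omega=0$. Thus $\operatorname{tr}F^\circ=\operatorname{tr}F$ and $|F^\circ|\le|F|$. The map preserves order and fixes $I$, so $\|F^\circ\|\le\|F\|$. This proves (7), and (A.1) gives (8).

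For the limit, the remainder is $o_p\{(Nm)^{-1/2}\}$. After scaling by $\sqrt{Nm}$, the leading term is a weighted sum of independent centered $\chi_1^2$ variables. Its variance is $2|F^\circ|^2$, and its largest weight is at most $\|F\|/\sqrt{Nm}\to0$. The Lindeberg theorem applies. □

### Proof of Theorem 3

(i) Apply (8) to every $E_a$ with $t=2\log p$. Outside an event of probability $6/p$, every coefficient error is at most
$$2\sqrt{\frac{2\log p}{Nm}}+\frac{32\mu sw}{Nm}<3\sqrt{\frac{\log p}{Nm}} .$$

(ii) Write $L=L_{\{k\}}$, $G=\widetilde L_{\{k\}}-L$ and $\epsilon=(sw+m_k)/n_{\{k\}}\le1$. Apply (9) with $t=4m_k$ and $Q=xx^T$, where $x$ ranges over a $1/4$-net of the unit sphere with at most $9^{m_k}$ points. This gives $\|G\|\le C\sqrt\epsilon$. Hence $e^{L+G}-e^L$ differs from its linear term by at most $C_b\epsilon$ in norm.

Entry $(i,j)$ of the linear term is $\operatorname{tr}(Q_{ij}G)$, where
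$$Q_{ij}=\tfrac12\int_0^1e^{uL}(e_ie_j^T+e_je_i^T)e^{(1-u)L}\,du .$$
This matrix is nonrandom and $\|Q_{ij}\|_F\le e^b$. Apply (9) to all pairs with $t=3\log m_k$. □

### Proof of Theorem 4

It suffices to prove the bound for each term separately. For the first term, compare $H^0=0$ with $H^0=c(Nm)^{-1/2}F$. Their Kullback–Leibler divergence is $O(c^2)$, so the two-point bound applies.

For the second term, put $\nu=n_A$ and $r=\lfloor s/(3\nu)\rfloor$, so that $1\le r\le m_A/3$. If $H^0$ acts on $A$, the data are $\nu$ independent vectors in $\mathbb R^{m_A}$. Choose $\nu$ coordinates on which $F=-1$, called hubs, and $r$ coordinates on which $F=1$, called leaves.

Set $a=R/2$ and $\delta=e^{-a/4}$. For $b\in\{0,a/4\}$ and $V\in\mathbb R^{r\times\nu}$, define
$$-H_{b,V}=\begin{pmatrix}aI_\nu&(a-b)\delta V^T\\(a-b)\delta V&bI_r\end{pmatrix}$$
on the hubs and leaves, and zero elsewhere. Give $V$ independent standard normal entries, conditioned on $\|V\|_F^2\le100Nm$. This event has probability at least $0.99$.

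The matrix uses at most $r\nu+r+\nu\le s$ dictionary elements. Its norm is at most $R$ when the constant $C$ is large. Moreover, $\tau(FH_{b,V})=(a\nu-br)/m_A$ does not depend on $V$, and its two values differ by
$$\frac{ar}{4m_A}\ge\frac{sR}{48Nm}.$$
It remains to show that the two mixture laws are within total variation distance $1/2$. We use the fact that $\mathrm N(0,TT^T)$ and $\mathrm N(0,I_n)$ are within $C\sqrt n\|T-I\|$ when $\|T-I\|\le1/2$.

*Comparison with a regression model.* In the comparison model, the hubs have law $\mathrm N(0,e^aI)$. The leaves equal $\delta V$ times the hubs, plus independent $\mathrm N(0,e^bI)$ noise. A singular value decomposition of $V$ splits both models into $2\times2$ blocks, together with scalar blocks on which they agree.

For a singular value $v$, put $x=\delta v$. The corresponding block of $-H_{b,V}$ has eigenvalues $a+\xi$ and $b-\xi$, with $0\le\xi\le ax^2$. Its eigenvectors are rotated by an angle $\phi$ with $\tan2\phi=2x$. After whitening by the comparison model, its covariance is $TT^T$, where
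$$T=\begin{pmatrix}e^{\xi/2}\cos\phi&-e^{(b-a-\xi)/2}\sin\phi\\ e^{(a-b+\xi)/2}(\sin\phi-x\cos\phi)&e^{-\xi/2}(\cos\phi+x\sin\phi)\end{pmatrix}.$$
Since $\tan\phi=x+O(x^3)$,
$$\|T-I\|\le C(ax^2+x+e^{a/2}x^3)\le Ce^{-a/4}(1+v)^3 .$$
For every admissible $V$, the two laws of the whole sample are therefore within $C(Nm)^2e^{-a/4}$.

*The regression mixtures.* Remove the conditioning on $V$, at a cost of at most $0.01$ for each mixture. The hub data form a square matrix $e^{a/2}Z$, where $Z$ is standard Gaussian. Given $Z$, the leaf rows are independent with law
$$\mathrm N(0,\ e^{a/2}Z^TZ+e^bI_\nu).$$
Each row of $Z^{-1}$ has squared length distributed as $1/\chi_1^2$. Thus $\|Z^{-1}\|^2\le10^4\nu^3$ with probability at least $0.99$. On this event, the covariances for the two values of $b$ have relative difference at most $10^4\nu^3e^{-a/4}$.

The original mixtures are therefore within $0.03+C(Nm)^4e^{-R/8}$. This is below $1/2$ under the assumption on $R$. □

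### Proof of Lemma 2

(i) Assume $\|G\|=1$. Put $v=\operatorname{tr}(\rho G^2)$ and $\sigma=1/(4\beta q)$. Let $U$ be orthogonal and act on a set $A$ of at most $q$ ways.

We first use a standard commutator estimate, as in [2]. In the $l$-fold commutator of $H$ with $U$, the $j$-th interaction must meet a set of at most $jq$ ways. The commutator therefore has norm at most $l!(2\beta q)^l$. Summing the exponential series gives
$$\|\rho^{-\sigma}U\rho^\sigma\|\le\sum_{l\ge0}(2\beta q\sigma)^l=2 .$$
Write $GU\rho^{1/2}=(G\rho^\sigma)(\rho^{-\sigma}U\rho^\sigma)\rho^{1/2-\sigma}$. Hölder's inequality for Schatten norms and $\operatorname{tr}\rho=1$ give
$$\|GU\rho^{1/2}\|_F\le2\big[\operatorname{tr}\{(\rho^\sigma G^2\rho^\sigma)^{1/(2\sigma)}\}\big]^\sigma .$$
The Araki–Lieb–Thirring inequality [6] states that $\operatorname{tr}\{(YXY)^u\}\le\operatorname{tr}(Y^uX^uY^u)$ for $X,Y\succeq0$ and $u\ge1$. The last trace is thus at most $\operatorname{tr}\{\rho(G^2)^{1/(2\sigma)}\}\le v$. Squaring and averaging over $U$ yields
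$$\operatorname{tr}\{\rho\,\mathcal E_A(G^2)\}\le4v^{2\sigma}.\tag{A.2}$$

Choose $A$ to maximize $\Lambda^{|A|}\|G_A\|$. Since $\|G_A\|\le\sqrt{m_*}\,|G_A|$,
$$\sum_{B\supsetneq A}\|G_B\|\le\frac{|G_A|}2,\qquad1\le\sum_B\|G_B\|\le\Lambda^{q+1}\frac{|G_A|}2 .\tag{A.3}$$
Let $Q=G_A/|G_A|$, so that $\mathcal E_A(Q^2)=I$. For symmetric $X$, put $X'=\mathcal E_A(QX)$, which acts on the complement of $A$. Then
$$0\preceq\mathcal E_A\{(X-QX')^T(X-QX')\}=\mathcal E_A(X^2)-X'^TX' .$$
In particular, $\|X'\|\le\|X\|$.

If $B\not\supseteq A$, averaging over a way in $A\setminus B$ shows that $(G_B)'=0$. Also $(G_A)'=|G_A|I$. By (A.3), every singular value of $G'$ is at least $|G_A|/2\ge\Lambda^{-q-1}$. Hence $\mathcal E_A(G^2)\succeq\Lambda^{-2q-2}I$, and (A.2) proves (i).

(ii) Let $\psi$ be a unit eigenvector for the least eigenvalue $h_{\min}$ of $H$. Put $\epsilon=e^{-2\beta}$ and
$$\Phi=\prod_k\{(1-\epsilon)\,\mathrm{id}+\epsilon\,\mathcal E_{\{k\}}\},\qquad X=\Phi(\psi\psi^T).$$
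The map $\Phi$ is self-adjoint, and $\Phi(H_A)=(1-\epsilon)^{|A|}H_A$. Therefore
$$\operatorname{tr}(XH)\le h_{\min}+\epsilon\sum_A|A|\,\|H_A\|\le h_{\min}+\epsilon\beta K .$$

Each factor of $\Phi$ is a depolarizing channel on one way. King [15] proved that the minimum output entropy of a tensor product of such channels is the sum of their minimum output entropies. Here the entropy is $-\operatorname{tr}(X\log X)$, and the minimum is over positive semidefinite inputs of trace one. For a single way, the minimum occurs at a rank-one input, whose output has $m_k-1$ eigenvalues equal to $\epsilon/m_k$. Thus
$$-\operatorname{tr}(X\log X)\ge\sum_k\frac\epsilon2\log\frac{m_k}\epsilon=\gamma\log m+\epsilon\beta K .$$
The Gibbs variational inequality now gives
$$\log\operatorname{tr}e^{-H}\ge-\operatorname{tr}(X\log X)-\operatorname{tr}(XH)\ge\gamma\log m-h_{\min},$$
which is (ii). □

### Proof of Theorem 5

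In an eigenbasis of $H$ with eigenvalues $h_i$, the Hessian of $g$ is
$$g''_H[G,G]=\frac1m\sum_{i,j}G_{ij}^2\int_0^1e^{-uh_i-(1-u)h_j}\,du .\tag{A.4}$$
The derivative of $g$ at $H^0$ in direction $G$ is $\tau\{(S-\Sigma)G\}$.

**Part a.** Here $R$ is bounded and $p\le m^2$. Apply (A.1) with $t=3\log(Nm)$. With probability at least $1-2/(Nm)$,
$$\max_a|\tau\{(S-\Sigma)E_a\}|\le\lambda .$$
Let $\theta^0$ and $\theta^0+\Delta$ be the coefficients of $H^0$ and $H^{(1)}$. By (A.4), $g''_H[G,G]\ge e^{-R}|G|^2$ on $\mathcal W$. Optimality gives
$$\tfrac12e^{-R}\|\Delta\|_2^2\le\lambda(\|\Delta\|_1+\|\theta^0\|_1-\|\theta^0+\Delta\|_1)\le2\lambda\sqrt s\,\|\Delta\|_2 .$$
Thus $\|\Delta\|_2\le C\lambda\sqrt s$. After rounding, at most $s+\|\Delta\|_2^2/\lambda^2\le Cs$ coefficients are nonzero, and $|H^{(2)}-H^0|\le C\lambda\sqrt s$.

Clipping is the Frobenius projection onto a convex set that contains $H^0$. Hence
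$$\|\widehat H-H^0\|_F^2\le Cs\log(Nm)/N .$$
All coefficients of $H^{(2)}$ are bounded by $R$. So $\widehat H$ lies in a nonrandom finite set whose cardinality has logarithm at most $Cs\log(Nm)$.

For $H$ in this set, put $M=\Sigma^{1/2}e^H\Sigma^{1/2}-I$. The eigenvalues of $I+M$ lie in $[e^{-2R},e^{2R}]$, and $\|M\|_F\le e^{2R}\|H-H^0\|_F$. Furthermore,
$$\ell(H)-\ell(H^0)=\operatorname{tr}M-\log\det(I+M)+\frac1N\sum_i(z_i^TMz_i-\operatorname{tr}M).$$
By (A.1) and a union bound, with probability at least $1-2/(Nm)$, this is at most $C\{\|H-H^0\|_F^2+s\log(Nm)/N\}$ throughout the set. Theorem 1 completes the proof of (a).

**Part b.** We have $K\le\log_2m$, $J\le(K+1)^q$ and $m_*\le m^{cq}$. So $\Lambda\le m^{cq}$ for large $m$. Each of $K$, $p$, $m_*$ and $\mu$ is at most $\Lambda^4$. By choosing $c$ small and then $m_0$ large, we can make any fixed power of these quantities smaller than any prescribed power of $m$. In particular, $(p+1)^d\le m^{1/4}$.

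*The first program.* Put $\zeta=\tau(\Sigma)$ and $\xi^2=\zeta^{-2}\sum_a[\tau\{(S-\Sigma)E_a\}]^2$. Since $\|E_a\|^2\le m_*$, Lemma 2(ii) gives
$$\mathbb E\xi^2=\frac2N\sum_a\frac{\operatorname{tr}\{(\Sigma E_a)^2\}}{(\operatorname{tr}\Sigma)^2}\le\frac{2pm_*m^{-\gamma}}N .$$
By Markov's inequality, $\xi\le m^{-\gamma/3}N^{-1/2}$ with probability at least $1-m^{-\gamma/4}$.

The integral in (A.4) is at least $e^{-h_i}/(1+|h_i-h_j|)$. On $\mathcal W$ we have $|h_i-h_j|\le2\beta K$. If also $\|H-H^0\|\le1$, then $\tau(e^{-H})\ge\zeta/e$. Lemma 2(i) then gives, for $G\in\mathcal V_q$,
$$g''_H[G,G]\ge\zeta\kappa\|G\|^2,\qquad\kappa=\frac{(2\Lambda^{q+1})^{-4\beta q}}{e(1+2\beta K)} .$$

Let $G=(H^{(1)}-H^0)/\max(1,\|H^{(1)}-H^0\|)$. The segment from $H^0$ to $H^0+G$ lies in $\mathcal W$. Convexity and $|G|\le\|G\|$ give
$$0\ge g(H^0+G)-g(H^0)\ge-\zeta\xi\|G\|+\tfrac12\zeta\kappa\|G\|^2 .$$
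Thus $\|G\|\le2\xi/\kappa<1$, and so $G=H^{(1)}-H^0$. Rounding adds at most $p\mu/(Nm)$ in norm. Consequently,
$$\|H^{(2)}-H^0\|\le m^{-\gamma/4}N^{-1/2}.\tag{A.5}$$

*The second program.* Let $P$ be the Taylor polynomial of degree $d$ of the matrix exponential about $H^{(2)}$, evaluated at $H^0$. Then $P\in\mathcal L$, and
$$\|P-e^{H^0}\|\le e^{R+1}\|H^{(2)}-H^0\|^{d+1}.$$
Since $e^{2R}\le m^{6\beta}$, (A.5) and the choice of $d$ imply
$$\|\Sigma^{1/2}P\Sigma^{1/2}-I\|\le1/(Nm).$$
So $P$ is feasible in Step 3(b). With probability at least $1-2/(Nm)$, we have $\operatorname{tr}(Se^{H^0})\le2m$. On that event,
$$\ell(\widehat H)-\ell(H^0)\le\ell(\log P)-\ell(H^0)\le4/N .$$

There are at most $(2RNm+1)^p$ possible values of $H^{(2)}$. Each gives a space $\mathcal L$ of dimension at most $(p+1)^d$. On the feasible set, the logarithm is $e^{R+1}$-Lipschitz in spectral norm. The set $\mathcal C$ of all possible pilots therefore satisfies
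$$\mathcal H(\mathcal C)\le C(p+1)^d\log(Nm),$$
with $R+1$ in place of $R$. Theorem 1 completes the proof of (b).

**Running time.** Each program is convex and has at most $m^2$ variables. On the events above, each feasible set contains a ball of radius $m^{-C}$ in its linear span and lies in a ball of radius $m^C$. For Step 3(b), the inner ball is centered at $P$. Function values, subgradients and separating hyperplanes come from spectral decompositions. The at most $m^{1/4}$ derivatives that span $\mathcal L$ come from exponentials of block triangular matrices of order $O(m)$.

The ellipsoid method [10] therefore reaches objective accuracy $(Nm)^{-C}$ in polynomial time. The constant $C$ affects the running time only through a constant factor. For large $C$, errors of this size add negligible terms to the optimality inequalities above. □
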